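# LIMIT THEOREMS FOR THE UNIFORM DEVIATION OF EMPIRICAL MEASURES OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $V_n$ be the largest deviation, over all convex sets, between a probability measure on $R^d$ and the empirical measure of $n$ independent observations. We take $d\ge3$, where the central limit theorem for empirical measures fails, and assume that the density is continuous on a convex body and zero elsewhere. For $d\ge4$, $n^{2/(d+1)}V_n$ converges almost surely to a dimensional constant times the largest weighted affine surface area of a convex set. For $d=3$, the same holds in probability after division by a slowly varying factor that does not depend on the density. The worst sets approach the maximizers of this area. If the maximizer is unique, as it is for generic positive densities and for some explicit families, then the two one-sided deviations fluctuate like a single binomial frequency and have a normal, possibly degenerate, limit law.

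## 1. Introduction.

Ranga Rao (1962) proved that if $\mu$ has a density $f$ on $R^d$, and $\mu_n$ is the empirical measure of an i.i.d. sample $X_1,\ldots,X_n$, then
$$V_n=\sup_{K\text{ convex}}|\mu_n(K)-\mu(K)|\to0\quad\text{almost surely.}$$
This multivariate Kolmogorov-Smirnov statistic is also called the isotropic discrepancy. It is the larger of the one-sided deviations
$$V_n^\pm=\sup_{K\text{ convex}}\pm(\mu_n(K)-\mu(K)).$$

Devroye (1991) observed that the oscillation of such a supremum is small for every class of sets. If $V$ is the one-sided or two-sided deviation over any class, then McDiarmid's inequality (1989) and Devroye's variance bound give
$$\mathbf P\{|V-\mathbf EV|\ge t\}\le2e^{-2nt^2},\qquad \mathbf V\{V\}\le\frac1{4n}.\tag{1}$$
Thus $\sqrt n(V-\mathbf EV)$ is always tight. For limit laws, he pointed to the theory of Dudley (1978), which applies when the whole empirical process converges.

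For convex sets, that theory covers the unit square (Bolthausen, 1978), but no higher dimension. For the uniform law on the cube in $R^3$, $\sqrt nV_n\to\infty$ in probability (Dudley, 1982). For $d\ge4$, the order of $V_n$ on the cube is $n^{-2/(d+1)}$. The lower bound is due to Schmidt (1975), Stute (1977) matched it up to logarithms, and chaining removes the logarithms (see Kur, Dagan and Rakhlin, 2019). Approximation by a Gaussian supremum, as in Chernozhukov, Chetverikov and Kato (2014), is not available, because the corresponding Gaussian supremum is infinite. To our knowledge, neither a limiting constant nor a limit law has been obtained for any $d\ge3$.

In this paper, we obtain both. Throughout, $d\ge3$, $\Omega$ is a compact convex set with nonempty interior, and **$f$ is continuous on $\Omega$ and zero outside $\Omega$**. The suprema may then be taken over the space $\mathcal K$ of nonempty compact convex subsets of $\Omega$, which is compact in the Hausdorff metric. Put
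$$m=d-1,\qquad\theta=\frac{m}{m+2}=\frac{d-1}{d+1}.$$
Let $\sigma_K$ be the affine surface measure of $K$. Its density with respect to surface measure on $\partial K$ is $\kappa^{1/(d+1)}$, where $\kappa$ is the almost everywhere defined Gauss curvature. If $K$ has no interior, $\sigma_K=0$. Define
$$S_f(K)=\int f^\theta\,d\sigma_K,\qquad S^*(f)=\sup_{K\in\mathcal K}S_f(K).$$

We show that for $d\ge4$,
$$n^{2/(d+1)}V_n\to c_d\,S^*(f)\quad\text{almost surely},$$
with $0<c_d<\infty$, and we give the analogue for $d=3$ (Theorem 1). The sets that nearly attain the deviation approach the maximizers of $S_f$ (Theorem 2). If there is only one maximizer $K^*$, then
$$\sqrt n\,(V_n^\pm-\mathbf EV_n^\pm)\to N\big(0,\mu(K^*)(1-\mu(K^*))\big)\quad\text{in distribution}$$
(Theorem 3). Uniqueness is verified in section 6 for generic positive densities and in some explicit cases. We do not prove it for the uniform law on a cube, so for that law Theorems 1 and 2 apply but Theorem 3 remains conditional.

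Several ideas come from earlier work. Affine surface area governs random convex hulls (Schütt, 1994), and its maximizers are the limit shapes of planar convex lattice polygons (Bárány, 1997). Parabolic scaling is used for convex hulls by Calka, Schreiber and Yukich (2013). Passing from a subadditive constant to a variational problem follows the pattern of Deuschel and Zeitouni (1995). The linearization in section 5 is the device of del Barrio and Loubes (2019) for transportation costs.

## 2. Inequalities for Poisson suprema.

Fix one of the two signs. Given an intensity $g\ge0$ on $R^d$, let $\Pi_g$ be the Poisson process, and let $\nu_g(A)=\pm(\Pi_g(A)-\int_Ag)$. For a nonempty family $\mathcal F$ of sets, put
$$M_g(\mathcal F)=\mathbf E\sup_{A\in\mathcal F}\nu_g(A).$$
A region on which all members of $\mathcal F$ agree contributes a term of mean zero, and may be discarded. With this convention $\mathcal F$ may consist of unbounded sets, provided that they differ only within a region of finite mass. All our families have Borel parametrizations, so the suprema are measurable on the completed probability space. Constants $C$ without subscripts depend on $d$ only.

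LEMMA 1.

(i) $M_g(\mathcal F)\le M_{g+g'}(\mathcal F)\le M_g(\mathcal F)+M_{g'}(\mathcal F)$.

(ii) *Let $B_1,\ldots,B_k$ be disjoint. Assume that for all $A_j\in\mathcal F_j$, $1\le j\le k$, some $A\in\mathcal F$ has $A\cap B_j=A_j\cap B_j$ for every $j$. Then $M_g(\mathcal F)\ge\sum_jM_{gI_{B_j}}(\mathcal F_j)$.*

(iii) $M_g(\mathcal F_1\cup\cdots\cup\mathcal F_k)\le\max_jM_g(\mathcal F_j)+(k\int g)^{1/2}$.

PROOF. Write $\nu_{g+g'}$ as a sum of independent copies of $\nu_g$ and $\nu_{g'}$. Jensen's inequality and the subadditivity of the supremum give (i). For (ii), use (i) to set the intensity to zero outside $\bigcup B_j$, and optimize separately on each $B_j$. For (iii), note that adding a point changes each supremum $Z_j$ by at most one. The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) therefore gives $\mathbf V\{Z_j\}\le\int g$, and $\mathbf E\max_j(Z_j-\mathbf EZ_j)\le(\sum_j\mathbf V\{Z_j\})^{1/2}$. □

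Write points of $R^d$ as $(x,y)$ with $x\in R^m$, and identify a function of $x$ with its epigraph. For a family $\mathcal V$ of functions, $M_\lambda(\mathcal V;D)$ refers to the constant intensity $\lambda$ on $D\times R$. If $P$ is a quadratic polynomial with positive definite Hessian, let
$$\mathcal U(P,\epsilon)=\{v:\ v\text{ convex on }R^m,\ P\le v\le P+\epsilon\}.$$
Put $q(x)=|x|^2/2$ and $\mathcal U=\mathcal U(q,1)$, and define
$$a(\lambda)=\lambda^\theta\gamma(\lambda)=\limsup_{r\to\infty}r^{-m}M_\lambda(\mathcal U;[0,r]^m).$$
These functions depend only on $d$ and the sign. We write $a_\pm$ and $\gamma_\pm$ when the sign matters.

LEMMA 2. *The function $\gamma$ is positive, finite and nondecreasing. Let $P$ have positive definite Hessian $H$ with least eigenvalue $h$, and put $J=\epsilon^{1+m/2}(\det H)^{-1/2}$. For every cube $Q$ of side $s$,*
$$s^m\le\frac{M_\lambda(\mathcal U(P,\epsilon);Q)}{(\det H)^{1/(m+2)}\lambda^\theta\gamma(J\lambda)}\le\Big(s+3\sqrt{\epsilon/h}\Big)^m.$$

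PROOF. Let the affine function $\ell$, of slope $p$, support $v\in\mathcal U$ at $x$. Since $\ell\le q+1$, the set $\{\ell\ge q\}$ is a ball with center $p$ and radius at most $\sqrt2$. It contains $x$, so
$$|p-x|\le\sqrt2.\tag{2}$$
Let $v_D$ be the supremum of $q$ and all supporting functions of $v$ at points of $D$. Then $v_D\in\mathcal U$, $v_D=v$ on $D$, and $v_D=q$ at distance at least 3 from $D$. By taking maxima of such functions, we can prescribe members of $\mathcal U$ independently on sets that are 3 apart.

The volume preserving shears $(x,y)\mapsto(x+b,\,y+b\cdot x+q(b))$ preserve $\mathcal U$. Hence $M_\lambda(\mathcal U;D)$ is invariant under translations of $D$. Let $D$ and $D'$ be parallelepipeds such that $D'$ contains the $3/2$-neighborhood of $D$. Cover $[0,r]^m$ by translates of $D$ and use Lemma 1(i). Next, pack it with translates of $D'$ and use Lemma 1(ii). As $r\to\infty$, we obtain
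$$|D|\,a(\lambda)\le M_\lambda(\mathcal U;D)\le|D'|\,a(\lambda).\tag{3}$$
The middle term is finite, and it is positive because $q,q+1\in\mathcal U$. Thus $0<\gamma<\infty$.

For general $P$ and $\epsilon$, substitute $x=\sqrt\epsilon H^{-1/2}x'$ and $y=\epsilon y'+\ell_0(x)$, where $\ell_0$ is the affine part of $P$. This turns $\mathcal U(P,\epsilon)$ into $\mathcal U$, the intensity $\lambda$ into $J\lambda$, and $Q$ into a parallelepiped $D$ with $|D|J^\theta=s^m(\det H)^{1/(m+2)}$. The concentric cube of side $s+3\sqrt{\epsilon/h}$ supplies $D'$, and (3) gives the stated bounds.

In particular, $s^{-m}M_\lambda(\mathcal U(q,\epsilon);Q)\to\lambda^\theta\gamma(\epsilon^{1+m/2}\lambda)$ as $s\to\infty$. The left side is nondecreasing in $\epsilon$, so $\gamma$ is nondecreasing. □

## 3. Extension to arbitrary convex surfaces.

Let $u$ be convex on an open ball $O\subseteq R^m$. We use Alexandrov's theorem in the following form (see Villani, 2009, Theorem 14.25). At almost every $x_0$ there is a quadratic Taylor polynomial $P_0$, with Hessian $D^2u(x_0)\ge0$, such that
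$$u(x)-P_0(x)=o(|x-x_0|^2),\qquad\sup_{p\in\partial u(x)}|p-\nabla P_0(x)|=o(|x-x_0|).$$
On the graph of $u$, affine surface measure is $(\det D^2u)^{1/(m+2)}dx$, which is locally finite. Put
$$j(x)=(\det D^2u(x))^{1/(m+2)}\,g(x,u(x))^\theta .$$

LEMMA 3. *Let $g$ be bounded and upper semicontinuous, with compact support in $O\times R$. For every $\delta>0$ there is $\tau>0$ such that the family $\mathcal N$ of convex functions $v$ on $O$ with $|v-u|\le\tau$ satisfies*
$$M_{\lambda g}(\mathcal N)\le\Big(\int_Oj+\delta\Big)\lambda^\theta\gamma(\delta\lambda),\qquad\lambda>0.$$

PROOF. We first treat one closed cube $Q\subseteq O$, of side $s$ and center $x_Q$. Suppose that $P_0$ is a polynomial of degree at most two, with Hessian $H\ge0$ of least eigenvalue $h$, and that for some $\eta>0$,
$$|u(x)-P_0(x)|\le\eta s^2/2,\qquad|p-\nabla P_0(x)|\le\eta s/2\qquad(x\in Q,\ p\in\partial u(x)).\tag{4}$$
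If convex functions tend uniformly to $u$, their subgradients on $Q$ stay bounded, and limits of these are subgradients of $u$ at the limiting points. So for small $\tau$, every $v\in\mathcal N$ satisfies (4) with $\eta$ in place of $\eta/2$.

Put $P=P_0+\eta|x-x_Q|^2/2-m\eta s^2$. On $Q$ we have $0\le v-P\le C\eta s^2$. If $\ell$ supports $v$ at $x\in Q$, then for all $z\in R^m$,
$$\ell(z)-P(z)\le C\eta s^2+C\eta s|z-x|-\eta|z-x|^2/2\le C\eta s^2 .$$
The supremum of $P$ and these functions $\ell$ thus belongs to $\mathcal U(P,C\eta s^2)$ and equals $v$ on $Q$. Since $\det(H+\eta I)\ge\eta^m$, Lemma 2 gives
$$M_\lambda(\mathcal N;Q)\le s^m\,\Psi_\eta(H)\,\lambda^\theta\gamma(C\eta s^{m+2}\lambda),\tag{5}$$
where
$$\Psi_\eta(H)=\Big(1+C\sqrt{\eta/(h+\eta)}\Big)^m\det(H+\eta I)^{1/(m+2)}.$$
Note that $\Psi_\eta(0)=C\eta^\theta$. Also, $\Psi_\eta(H)\to(\det H)^{1/(m+2)}$ as $\eta\to0$, whether or not $H$ is singular.

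Let $D\subseteq O$ be a closed ball whose interior contains the projection of the support of $g$. Consider the grid cubes of side $s$ that meet this projection. For small $s$ they lie in $D$. Take $\tau\le s$, and let $g_Q$ be the supremum of $g$ on $\{x\in Q,\ |y-u(x)|\le s\}$. By Lemma 1(i),
$$M_{\lambda g}(\mathcal N)\le\sum_QM_{\lambda g_Q}(\mathcal N;Q).\tag{6}$$
Fix $\alpha>0$. By the theorems of Lusin and Egorov, there is a compact $E\subseteq D$ with $|D\setminus E|\le\alpha$ on which $D^2u$ is continuous and Alexandrov's expansions hold uniformly. Call $Q$ good if it meets $E$, and bad otherwise.

*Bad cubes.* Put
$$\Delta_Q=\sum_{i=1}^m\big(u(x_Q+2mse_i)+u(x_Q-2mse_i)-2u(x_Q)\big).$$
Let $P_0$ be an affine function supporting $u$ at $x_Q$. The convex hull of the points $x_Q\pm2mse_i$ contains the concentric cube of side $3s$, so $0\le u-P_0\le\Delta_Q$ on that cube. Hence (4) holds with $H=0$ and $\eta=\eta_Q=1+2\Delta_Q/s^2$.

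The second differences are nonnegative, and they telescope along each grid line in $D$. Since $u$ is Lipschitz near $D$, each of the $O(s^{1-m})$ lines contributes $O(s)$. Therefore $\sum_Qs^m\eta_Q\le C_{u,D}$. The bad cubes have total volume at most $\alpha$, so by Hölder's inequality,
$$\sum_{Q\text{ bad}}s^m\Psi_{\eta_Q}(0)\,g_Q^\theta\le C_{u,D,g}\,\alpha^{1-\theta}.\tag{7}$$

*Good cubes.* Fix $\eta>0$, choose $x'_Q\in Q\cap E$, and let $P_0$ be the Taylor polynomial at $x'_Q$. For small $s$, (4) holds on all good cubes. The set $E$ is compact, $D^2u$ is continuous on it, and $g$ is upper semicontinuous. Fatou's lemma for bounded functions thus gives
$$\limsup_{s\to0}\sum_{Q\text{ good}}s^m\Psi_\eta(D^2u(x'_Q))\,g_Q^\theta\le\int_E\Psi_\eta(D^2u(x))\,g(x,u(x))^\theta dx.\tag{8}$$
The right side tends to $\int_Ej$ as $\eta\to0$.

Now choose $\alpha$, $\eta$, $s$ and $\tau$ small, in this order. For small $s$, all the arguments of $\gamma$ arising from (5) and (6) are at most $\delta\lambda$, because $\eta_Qs^{m+2}\le C_{u,D}s^2$. The lemma follows from (5)–(8). □

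LEMMA 4. *Let $G$ be open with compact closure in $O$, and let $\tau>0$. Assume that $g$ is bounded, and that its restriction to $\{x\in G,\ u(x)\le y\le u(x)+\tau\}$ is continuous. Let $\mathcal N^+$ be the family of convex $v$ on $O$ with $u\le v\le u+\tau$ and $v=u$ off $G$. For every $\delta>0$ there is $t>0$ such that*
$$M_{\lambda g}(\mathcal N^+)\ge\Big(\int_Gj-\delta\Big)\lambda^\theta\gamma(t\lambda),\qquad\lambda>0.$$

PROOF. Fix $\alpha\in(0,1)$. Let $x_0\in G$ be an Alexandrov point of $u$ and a Lebesgue point of $j$, with $j(x_0)>0$. Let $h>0$ be the least eigenvalue of $H=D^2u(x_0)$. Take closed cubes $Q'$ and $Q$ centered at $x_0$, of sides $s$ and $(1-\alpha)s$, and put $\epsilon=h\alpha^2s^2/100$. For small $s$, we have $Q'\subseteq G$ and $2\epsilon\le\tau$, and some quadratic $P$ with Hessian $H$ satisfies $P-\epsilon\le u\le P$ on $Q'$.

Let $\ell$ support $v\in\mathcal U(P,\epsilon)$ at $x\in Q$. The ellipsoid $\{\ell\ge P-\epsilon\}$ contains $x$ and has diameter at most $4\sqrt{\epsilon/h}<\alpha s/2$. So $\ell<u$ on $\partial Q'$. The convex set $\{\ell\ge u\}$ contains $x$, and therefore lies inside $Q'$. It follows that the supremum $\tilde v$ of $u$ and all these $\ell$ belongs to $\mathcal N^+$, equals $v$ on $Q$, and equals $u$ off $Q'$.

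For small $s$, we also have $g\ge(1-\alpha)g(x_0,u(x_0))$ on $\{x\in Q,\ P\le y\le P+\epsilon\}$, and $s^mj(x_0)\ge(1-\alpha)\int_{Q'}j$. By Lemmas 1(i) and 2, there is $t_Q>0$ with
$$M_{\lambda gI_{Q\times R}}(\mathcal U(P,\epsilon))\ge(1-\alpha)^{m+2}\lambda^\theta\gamma(t_Q\lambda)\int_{Q'}j .$$
By Vitali's covering theorem, finitely many disjoint cubes $Q'$ of this kind carry at least $(1-\alpha)\int_Gj$. The corresponding functions $\tilde v$ can be combined by taking their maximum. Apply Lemma 1(ii), with $t=\min t_Q$ and $\alpha$ small. □

We can now describe the growth of $\gamma$.

LEMMA 5. *If $d\ge4$, then $\gamma(\lambda)$ increases to a finite limit. If $d=3$, then $\gamma(\lambda)\to\infty$, $\gamma(\lambda)=O(\log\lambda)$, and $\gamma$ is slowly varying. In both cases, as $\lambda\to\infty$,*
$$a(\lambda)/\sqrt\lambda\to\infty,\qquad\gamma(t\lambda)/\gamma(\lambda)\to1\quad(t>0).\tag{9}$$

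PROOF. *Upper bounds.* On $[0,1]^m$, the members of $\mathcal U$ are uniformly bounded and, by (2), uniformly Lipschitz. By Bronshtein (1976), they have a $2^{-k}$-net in the supremum norm with at most $\exp(C2^{km/2})$ elements. Approximate each function by successive nets up to level $l$.

At level $k$, consecutive epigraphs differ on a set of mass at most $C\lambda2^{-k}$. By Bernstein's inequality, the largest of $N$ centered Poisson integrals of functions bounded by one, each supported on mass at most $w$, has expected absolute value at most $C(\sqrt{w\log2N}+\log2N)$. The final remainder is bounded by the absolute centered count in a strip of height $C2^{-l}$ about a net element, plus twice the mass of that strip. Together with (3), this gives
$$a(\lambda)\le C\lambda2^{-l}+C\sum_{k=0}^l\big(\sqrt\lambda\,2^{k(m-2)/4}+2^{km/2}\big).$$
Take $2^l$ of order $\lambda^{2/(m+2)}$. The bound is $O(\lambda^\theta)$ if $m>2$, and $O(\sqrt\lambda\log\lambda)$ if $m=2$. Since $\theta>1/2$ for $m>2$, this settles the case $d\ge4$. From now on $m=2$ and $\theta=1/2$.

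*Divergence.* Suppose that $\gamma$ increases to $c<\infty$. Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $G=(0,1)^2$, and equal to one on a square $G_0$. For small $\eta$, the functions $u_0=q$ and $u_1=q+\eta\psi$ are convex, and both have affine area at least $1-C\eta$ over $G$.

Let $\mathcal N_i^+$ be the family of Lemma 4 for $u_i$, with $\tau=\eta/2$. Extended by $q$, its members belong to $\mathcal U$. Let $Z_i$ be the corresponding supremum for intensity $\lambda$ on $\{x\in G,\ q\le y\le q+1\}$. By Lemma 4, $\liminf\mathbf EZ_i/\sqrt\lambda\ge c(1-C\eta)$.

The set $B=\{x\in G_0,\ q+\eta/2<y<q+\eta\}$ lies in every epigraph from $\mathcal N_0^+$ and misses every epigraph from $\mathcal N_1^+$. Thus $Z_0-Z_1$ is the sum of $\nu(B)$ and an independent variable. For large $\lambda$, this gives $\mathbf E|Z_0-Z_1|\ge2c_0\sqrt{\eta\lambda}$, with $c_0>0$ independent of $\eta$.

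Sheared copies of $\mathcal N_0^+\cup\mathcal N_1^+$ over distinct unit squares can be combined by taking maxima. By Lemma 1(ii),
$$a(\lambda)\ge\mathbf E\max(Z_0,Z_1)=\tfrac12(\mathbf EZ_0+\mathbf EZ_1)+\tfrac12\mathbf E|Z_0-Z_1|.$$
Hence $c\ge c(1-C\eta)+c_0\sqrt\eta$, which is false for small $\eta$.

*Slow variation.* Let $D=[0,r]^2$ and $u\in\mathcal U$. Integration along coordinate lines and (2) give $\int_D\operatorname{tr}D^2u\le2r(r+3)$. Therefore
$$\int_D(\det D^2u)^{1/4}\le\int_D\big(\tfrac12\operatorname{tr}D^2u\big)^{1/2}\le(r+3)^2.$$
Fix $\delta\in(0,1)$, and apply Lemma 3 with $g$ the indicator of $\{x\in D,\ q\le y\le q+1\}$. The family $\mathcal U$ is compact for locally uniform convergence, so finitely many of the resulting neighborhoods cover it. By (3) and Lemma 1(iii),
$$r^2\gamma(\lambda)\le\big((r+3)^2+\delta\big)\gamma(\delta\lambda)+C_{r,\delta}.$$
Divide by $\gamma(\delta\lambda)$, let $\lambda\to\infty$, and then let $r\to\infty$. As $\gamma$ is nondecreasing, $\gamma(\lambda)/\gamma(\delta\lambda)\to1$. □

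## 4. The size of the deviation and the extremal sets.

THEOREM 1. *Let $d\ge3$, and let $f$ be continuous on the convex body $\Omega$ and zero elsewhere. Then $0<S^*(f)<\infty$, the supremum is attained, and for each sign,*
$$\frac{n^{2/(d+1)}\,V_n^\pm}{\gamma_\pm(n)}\to S^*(f)\quad\text{in mean square.}$$
*If $d\ge4$, put $c_d^\pm=\lim\gamma_\pm\in(0,\infty)$ and $c_d=\max(c_d^+,c_d^-)$. Then, almost surely,*
$$n^{2/(d+1)}V_n^\pm\to c_d^\pm S^*(f),\qquad n^{2/(d+1)}V_n\to c_dS^*(f).$$

THEOREM 2. *Under the same conditions, for every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $n$ with probability at least $1-4\exp(-\delta a_\pm(n)^2/n)$, a bound that tends to one. Every $K\in\mathcal K$ with*
$$\pm(\mu_n(K)-\mu(K))\ge(1-\delta)V_n^\pm$$
*is within Hausdorff distance $\epsilon$ of a maximizer of $S_f$.*

Both theorems rest on the next lemma.

LEMMA 6. *For every $K\in\mathcal K$ and $\delta>0$, there is a neighborhood $\mathcal N$ of $K$ in $\mathcal K$ such that*
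$$\limsup_{\lambda\to\infty}\frac{M_{\lambda f}(\mathcal N)}{a(\lambda)}\le S_f(K)+\delta.$$
*Furthermore, $\liminf_{\lambda\to\infty}M_{\lambda f}(\mathcal K)/a(\lambda)\ge S_f(K)$.*

PROOF. Assume first that $K$ has interior points. Given $z\in\partial K$, take orthonormal coordinates whose vertical axis points from $z$ to an interior point. There is an open cylinder $W=O\times(y_0,y_1)$ around $z$ whose closed top lies in the interior of $K$. In $W$, every convex $L$ close to $K$ coincides with the epigraph of its lower boundary function $u_L$, and $u_L\to u_K$ uniformly on $O$ as $L\to K$.

Divide $R^d$ into closed grid cubes $C_i$, so small that each cube meeting $\partial K$ lies in one of these cylinders. Translate the grid so that its faces meet $\partial K$ in a set of surface measure zero. For $L$ close to $K$, the other cubes have the same intersection with $L$ as with $K$, and contribute nothing. For the cubes meeting $\partial K$, apply Lemma 3 to the upper semicontinuous functions $fI_{C_i}$, and add the bounds by Lemma 1(i). For a suitable neighborhood $\mathcal N$, this gives
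$$M_{\lambda f}(\mathcal N)\le(S_f(K)+\delta)\,a(\lambda),\qquad\lambda>0.\tag{10}$$

For the lower bound, work in the cylinder that contains $C_i$. Let $G_i$ be the projection of the part of $\partial K$ in a slightly smaller concentric open cube. For small $\tau$, the layers
$$B_i=\{x\in G_i,\ u_K(x)\le y\le u_K(x)+\tau\}$$
are disjoint and lie in $K$. Take $v_i$ from the family of Lemma 4. Replacing $u_K$ by $v_i$ on $G_i$ preserves the convexity of the lower boundary function, since convexity is a local property. Thus removing from $K$ the points of $B_i$ strictly below $v_i$ leaves a compact convex set. The intersection of these sets over $i$ has the prescribed trace on every $B_i$. Now use Lemma 1(ii), Lemma 4 and (9), and let the smaller cubes increase to the $C_i$.

It remains to consider $K$ without interior, where the lower bound is trivial. Let $T(\lambda)$ be the value of $M$ for the compact convex subsets of the unit cube, at constant intensity $\lambda$. For every $t>0$, all sets close enough to $K$ lie in one box of volume $t$. An affine change of variables gives
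$$M_{\lambda f}(\mathcal N)\le T(t\lambda\sup f).\tag{11}$$
To bound $T$, apply (10) and (11) to the uniform density on the unit cube, with $t=1/2$. Compactness and Lemma 1(iii) give
$$T(\lambda)\le\max\big(T(\lambda/2),\,Ca(\lambda)\big)+C\sqrt\lambda,\qquad\lambda>0.$$
Since $T(\lambda)\le\lambda$ and $a$ is increasing, iteration yields $T(\lambda)\le Ca(\lambda)+C\sqrt\lambda$. As $\gamma$ is nondecreasing and $\theta\ge1/2$, it follows that
$$T(t\lambda)\le C\sqrt t\,a(\lambda),\qquad0<t\le1\le\lambda.\tag{12}$$
Taking $t$ small in (11) completes the proof. □

PROOF OF THEOREMS 1 AND 2. Let $\mathcal C\subseteq\mathcal K$ be closed and nonempty, and assign a number $\delta(K)>0$ to each $K\in\mathcal C$. By compactness, Lemma 6, Lemma 1(iii) and (9), there are finitely many $K_i\in\mathcal C$ with
$$\limsup_{\lambda\to\infty}\frac{M_{\lambda f}(\mathcal C)}{a(\lambda)}\le\max_i\big(S_f(K_i)+\delta(K_i)\big).\tag{13}$$
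Take $\mathcal C=\mathcal K$ and $\delta$ constant, and compare with the lower bound in Lemma 6. We find that $S^*(f)<\infty$ and $M_{\lambda f}(\mathcal K)/a(\lambda)\to S^*(f)$. A small ball on which $f>0$ shows that $S^*(f)>0$.

If $\mathcal C$ contains no maximizer, take $\delta(K)=(S^*(f)-S_f(K))/2$. Then the left side of (13) is strictly less than $S^*(f)$. In particular, $\mathcal K$ contains a maximizer.

Let $V_n^\pm(\mathcal C)$ be the one-sided deviation over $\mathcal C$. Construct $\Pi_{nf}$ from the first $N$ observations, where $N$ is an independent Poisson $(n)$ variable. Then
$$|n\mathbf EV_n^\pm(\mathcal C)-M_{nf}(\mathcal C)|\le\mathbf E|N-n|\le\sqrt n=o(a(n)).$$
The variance bound in (1) now gives the mean square convergence. For $d\ge4$, $a(n)^2/n$ grows like a positive power of $n$, so the exponential bound in (1) and the Borel-Cantelli lemma give almost sure convergence.

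For Theorem 2, let $\mathcal C$ consist of the sets at distance at least $\epsilon$ from all maximizers. We may assume that it is nonempty. Write $w_n=S^*(f)a(n)/n$. For some $\beta\in(0,1/4)$ and all large $n$,
$$\mathbf EV_n^\pm(\mathcal C)\le(1-4\beta)w_n,\qquad\mathbf EV_n^\pm\ge(1-\beta)w_n.$$
By (1), outside an event of probability at most $4\exp(-2n\beta^2w_n^2)$, we have $V_n^\pm(\mathcal C)<(1-3\beta)w_n$ and $V_n^\pm>(1-2\beta)w_n$. Hence $V_n^\pm(\mathcal C)<(1-\beta)V_n^\pm$, as required. □

REMARK 1. The limits in Theorem 1 also hold for continuous densities on $R^d$ with $f(z)=O(|z|^{-d-\alpha})$ for some $\alpha>0$, such as the normal density. In that case $S^*(f)$ is the supremum over all convex bodies. Indeed, the Poisson argument applies to the restriction of $f$ to $\{|z|\le r\}$, as it does not require total mass one. Splitting the complement into dyadic shells and using (12), we see that its contribution is at most
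$$\sum_{k\ge0}T\big(C_f(2^kr)^{-\alpha}\lambda\big)\le C_f\,r^{-\alpha/2}a(\lambda)$$
for large $r$. Apply Lemma 1(i) and let $r\to\infty$.

## 5. The variance and the limit law.

The mean of $V_n^\pm$ comes from small adjustments along the whole boundary of a maximizer. On the scale $1/\sqrt n$, these adjustments do not affect the oscillation.

THEOREM 3. *Assume the conditions of Theorem 1, and that $S_f$ has a unique maximizer $K^*$ in $\mathcal K$. Put $p=\mu(K^*)$ and $\xi_n=\sqrt n(\mu_n(K^*)-p)$. Then*
$$\sqrt n\,(V_n^\pm-\mathbf EV_n^\pm)\mp\xi_n\to0\quad\text{in mean square.}$$
*Consequently, $n\mathbf V\{V_n^\pm\}\to p(1-p)$, and*
$$\sqrt n\,\big(V_n^+-\mathbf EV_n^+,\ V_n^--\mathbf EV_n^-\big)\to(\xi,-\xi)\quad\text{in distribution},$$
*where $\xi$ is normal with mean zero and variance $p(1-p)$. For the two-sided deviation, there are numbers $e_n$ and $b_n$ such that*
$$\sqrt n\,V_n-e_n-|\xi_n+b_n|\to0\quad\text{in mean square.}$$

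PROOF. Put $\varphi_K=\pm(I_K-I_{K^*})$ and
$$Y=nV_n^\pm\mp\sqrt n\,\xi_n=\sup_{K\in\mathcal K}\sum_{i=1}^n\big(\varphi_K(X_i)-\mathbf E\varphi_K(X_i)\big).$$
We must show that $\mathbf V\{Y\}=o(n)$. Let $Y_i$ be obtained by replacing $X_i$ by an independent copy $X_i'$. By Steele's inequality (1986) and symmetry,
$$\mathbf V\{Y\}\le\frac12\sum_i\mathbf E(Y-Y_i)^2=\sum_i\mathbf E(Y-Y_i)_+^2 .$$
Fix the sample, and let $K$ attain $Y$ to within $\zeta$. Then $(Y-Y_i)_+\le\zeta+|\varphi_K(X_i)|+|\varphi_K(X_i')|$. Also,
$$I_{K\triangle K^*}=I_K+I_{K^*}-2I_{K\cap K^*},$$
and the three sets on the right are convex. Hence $\mu_n(K\triangle K^*)\le\mu(K\triangle K^*)+4V_n$, and
$$\frac1n\sum_i\mathbf E\{(Y-Y_i)_+^2\mid X_1,\ldots,X_n\}\le3\zeta^2+6\mu(K\triangle K^*)+12V_n .$$
By Theorems 1 and 2, outside an event of probability tending to zero, $K$ is within $\epsilon$ of $K^*$ as soon as $\zeta$ is small enough. Let $\zeta\to0$, take expectations, and use $\mathbf EV_n\to0$. We obtain
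$$\limsup_{n\to\infty}\mathbf V\{Y\}/n\le6\sup\{\mu(K\triangle K^*):\ K\text{ within }\epsilon\text{ of }K^*\}.$$
The right side tends to zero with $\epsilon$, because $f$ is bounded and the sets are convex. This proves the first assertion, and the limit law follows from the binomial central limit theorem.

For the last assertion, use $\max(s,t)=(s+t)/2+|s-t|/2$, with $e_n=\sqrt n(\mathbf EV_n^++\mathbf EV_n^-)/2$ and $b_n=\sqrt n(\mathbf EV_n^+-\mathbf EV_n^-)/2$. □

REMARK 2. Under the conditions of Theorem 3, every subsequential limit law of $\sqrt n(V_n-\mathbf EV_n)$ is either that of $\xi$, or that of $|\xi+b|-\mathbf E|\xi+b|$ for some real $b$. If $d\ge4$ and $c_d^+\ne c_d^-$, then $|b_n|\to\infty$ and the limit is normal. We have not determined these constants, or decided whether they differ.

## 6. Applications.

Let $\omega_d$ be the volume of the unit ball. Two of the examples use the following fact.

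LEMMA 7. *If $f>0$ in the interior of $\Omega$, then every maximizer $K$ is the convex hull of the support of $\sigma_K$.*

PROOF. Otherwise, some large ball $B$ contains this support in its interior but does not contain $K$. The boundary of $K\cap B$ retains all of $\sigma_K$. It also contains an open piece of $\partial B$ lying in the interior of $K$. So $S_f(K\cap B)>S_f(K)$, a contradiction. □

**6.1. Uniform distributions.** The affine isoperimetric inequality states that $\sigma_K(R^d)\le d\omega_d^{2/(d+1)}|K|^\theta$, with equality among convex bodies only for ellipsoids (see Hug, 1996). For the uniform density on $\Omega$, it gives
$$S^*(f)\le d\,\omega_d^{2/(d+1)},$$
with equality if and only if $\Omega$ is an ellipsoid. Among uniform laws on convex bodies, those on ellipsoids thus have the largest asymptotic discrepancy. For an ellipsoid, the unique maximizer is $\Omega$ itself. Then $\xi_n=0$, and Theorem 3 gives $\mathbf V\{V_n\}=o(1/n)$, so the variance bound in (1) is not of the right order.

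**6.2. Spherically symmetric densities.** Let $\Omega$ be a ball centered at the origin, let $f(z)=f_0(|z|)$, and assume that $F=f^{m/2}$ is strictly concave on $\Omega$. We claim that the maximizer is unique, and is the centered ball whose radius $r$ maximizes $r^df_0(r)$. The proof adapts the usual Steiner symmetrization argument for affine area.

In any orthonormal coordinates, write a maximizer as $K=\{x\in D,\ -u_2(x)\le y\le u_1(x)\}$, with $u_1,u_2$ concave. Almost every boundary point over $\partial D$ is interior to a vertical segment of $\partial K$, so that part has no affine area. Thus, with $A_i=-D^2u_i$,
$$S_f(K)=\sum_{i=1}^2\int_D\big(\det A_i\cdot F(x,u_i)^2\big)^{1/(m+2)}dx .$$
The function $(A,t)\mapsto(\det A\cdot t^2)^{1/(m+2)}$ is concave for $A\ge0$ and $t\ge0$, by Minkowski's determinant inequality applied to $\operatorname{diag}(A,t,t)$. Replacing both $u_i$ by their average keeps the set in $\Omega$, and does not decrease the sum of the integrands. By the strict concavity of $F$, that sum increases wherever $u_1\ne u_2$ and $\det(A_1+A_2)>0$.

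Since $K$ is a maximizer, $\sigma_K$ must therefore be carried by the intersection of $K$ with its reflection in $\{y=0\}$. By Lemma 7, $K$ equals its reflection. The coordinates were arbitrary, so $K$ is a centered ball. For radius $r$, we have $S_f(K)=d\omega_d(r^df_0(r))^\theta$, and $\log(r^df_0(r))$ is strictly concave. This proves the claim.

For example, if $f$ is proportional to $(1-|z|^2)_+^\alpha$ with $0<\alpha\le2/(d-1)$, then $r^2=d/(d+2\alpha)$. For the Epanechnikov density $\frac{15}{8\pi}(1-|z|^2)_+$ on $R^3$, the worst convex sets converge in probability to the ball of radius $\sqrt{3/5}$, and Theorem 3 holds with $p=\frac85(3/5)^{3/2}\approx0.744$.

**6.3. Generic densities.** Fix any convex body $\Omega$, and give the strictly positive continuous densities on $\Omega$ the uniform topology. We claim that the maximizer is unique on a dense $G_\delta$ set of such densities.

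The function $\Lambda(g)=\sup_{K\in\mathcal K}\int g\,d\sigma_K$ is convex, Lipschitz and positively homogeneous on $C(\Omega)$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set (Phelps, 1993, Theorem 1.20). For $\Lambda$, this set is invariant under positive scaling. Hence the densities $f$ for which $f^\theta$ belongs to it form a dense $G_\delta$ set as well.

For such an $f$, every maximizing $\sigma_K$ is a subgradient of $\Lambda$ at $f^\theta$, and so equals the derivative. By Lemma 7, this measure determines $K$, which proves the claim. If $\Omega$ is a polytope, then $S_f(\Omega)=0$. In that case $K^*\ne\Omega$, so $0<p<1$ and the normal limit is nondegenerate.

**6.4. Tests of fit.** Assume that the maximizer is unique and that $0<p<1$. Consider testing $f$ against $f(1+\varphi/\sqrt n)$, where $\varphi$ is bounded and $\int\varphi f=0$. These alternatives are contiguous. The representations in Theorem 3, with the centerings computed under $f$, therefore remain valid in probability, while $\xi_n$ tends in distribution to $\xi+\int_{K^*}\varphi f$.

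It follows that a test rejecting for large values of $V_n^+$, $V_n^-$ or $V_n$ has asymptotic power equal to its level whenever $\int_{K^*}\varphi f=0$. The statistic inspects every convex set, but its power against these alternatives depends only on the mass of $K^*$.
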